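# PEEL: Path Encoding Entropy Limits for Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The path encoding represents a neural architecture by the set of operation sequences along its input-to-output paths. It is a standard input for neural predictors in neural architecture search (NAS). Existing theory asks how much is lost when this encoding is truncated. However, the full encoding is already many-to-one, and it has not been known how much of an architecture it records in the first place.

In this work, we compute its Shannon entropy under the standard random cell sampler, with $n$ nodes, $r\ge2$ operations and edge probability $p$. For $(\ln n)/n\ll p\ll1$, the entropy is $(\kappa_r+o(1))\,n\ln^2(1/p)$, where $\kappa_r>1$ solves $\kappa e^{1/(e\kappa)}=r$. In this range, denser cells therefore have less informative encodings. The cause is a sharp horizon: the encoding detects almost every connection that skips fewer than $\kappa_r\ln(1/p)/p$ nodes, and almost none that skips more. At every density the entropy is $O(n\ln^2n)$. We also show that truncation has an all-or-nothing threshold at path length $(e/r)np$, which differs from the threshold $np$ obtained by counting paths.

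## 1 Introduction

Many NAS algorithms train a model to predict the accuracy of an architecture from a fixed encoding. The encoding limits what the model can learn, since architectures with the same encoding receive the same prediction.

White, Neiswanger and Savani [1] introduced the *path encoding* as part of their algorithm BANANAS. It has one bit for each sequence of operations, set to 1 if the sequence occurs along some path from the input to the output. They proved that for random cells with $n+O(1)$ expected edges, it can be truncated to $n$ bits with high probability. They also observed that different cells can share an encoding.

This observation raises a question that comes before truncation: *how much information about a cell does the full path encoding hold, and which parts of the cell does it forget?* The length of the encoding is no guide. It has exponentially many coordinates, all determined by a graph with $O(n^2)$ bits.

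We answer this question for the sampler analyzed in [1]. Once the expected number of edges $k$ is much larger than $n\ln n$, the encoding keeps a vanishing fraction of the information in the cell. A long skip connection is forgotten because every path through it has a detour with exactly the same operations. We find the distance at which such detours appear, and we show that the shorter connections are recorded almost without loss.

**Our contributions.**

- We determine the entropy of the path encoding, including the leading constant, for $n\ln n\ll k\ll n^2$. We also prove an upper bound for every $k$. In particular, a uniformly random cell has about $n^2/2$ bits, while its path encoding has $O(n)$.
- We prove a sharp threshold for the length of a skip connection that the encoding can detect. This gives the asymptotic probability that an edge mutation changes the encoding.
- We locate the path length at which the truncated encoding passes from almost no information to almost all of it. Unlike the threshold for the number of paths, it depends on the number of operations.

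## 2 Societal Implications

Our results are mathematical and involve no trained models or personal data. They may save computation by indicating when a search space is too dense for the path encoding. Any wider effect depends on how the resulting architectures are used.

## 3 Related Work

**Encodings for NAS.** The closest work after [1] is by White, Neiswanger, Nolen and Savani [2]. They measure the information kept by truncation as the expected number of retained paths divided by the expected number of all paths. They show that this ratio has a phase transition at path length $\Theta(k/n)$, and they study cells with equal encodings experimentally. Wei et al. [3] note that the path encoding does not record the positions of operations, and propose a position-aware variant. We know of no earlier estimate of the entropy of the path encoding.

**Random acyclic graphs.** The sampler is a labeled Barak–Erdős graph [4]; see [5] for a survey. Newman [6] showed that the longest path has length about $enp$ in the sparse regime, which explains the constant $1/e$ in our proofs. Our use of exponentially weighted path counts follows the theory of branching random walks [7]. A related unlabeled phenomenon is that the transitive reduction has $O(n\ln n)$ expected edges [8]. There, any detour makes an edge redundant. Here, every path through the edge needs a detour of the same length and with the same labels.

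**Words along paths.** Percolation of words [9] asks which label sequences can be read in a randomly labeled graph. We borrow from this area the idea of growing the set of reached nodes until a union bound over all words is affordable; see, for example, [10]. Domaratzki, Kisman and Shallit [11] bound the number of languages accepted by nondeterministic automata. Lower bounds of this kind use specially built automata in which one word tests each transition. We also use test words, but must find them inside a random graph.

## 4 Random Cells and the Path Encoding

A *cell* has nodes $1,\dots,n$, edges directed from smaller to larger nodes, and a label $\ell(x)$ from a set of $r$ operations at each node $x$. We fix $r\ge2$ throughout.

The *word* of a path is the sequence of labels of its inner nodes. The *path encoding* $\Pi(G)$ is the set of words of paths from $1$ to $n$. The *truncated encoding* $\Pi_{\le t}(G)$ keeps the words of length at most $t$.

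**Definition 4.1** ([1]). For an integer $1\le k<\binom n2$, let $p=k/\binom n2$. Let $G$ have independent uniform labels, and let each pair $u<v$ be an edge independently with probability $p$. The random cell $G_{n,k,r}$ is $G$ conditioned on containing a path from $1$ to $n$.

Write $L=\ln(1/p)$. The *span* of a pair $u\le v$ is $|uv|=p(v-u)$. A pair $u<v$ is *visible* if
$$\Pi(G+uv)\ne\Pi(G-uv),$$
where $G+uv$ and $G-uv$ denote the cell with and without that edge.

Entropy $H$ is measured in nats. Our sharp results concern sequences with
$$n\to\infty,\qquad p\to0,\qquad np/\ln n\to\infty. \tag{$*$}$$

The function $t\mapsto te^{1/(et)}$ increases for $t>1/e$ and is less than $2$ at $t=1$. Hence there is a unique $\kappa=\kappa_r>1$ with
$$\kappa\,e^{1/(e\kappa)}=r.$$
For example, $\kappa_2\approx1.586$, $\kappa_3\approx2.605$ and $\kappa_5\approx4.617$.

## 5 Analysis of the Path Encoding

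We first give the amount of information in the encoding. We then identify the edges that it describes and the coordinates that hold it. Appendix A contains the formal statements and complete proofs.

**Entropy.**

**Theorem 5.1 (informal).** *Under $(*)$, the path encoding has entropy about $\kappa_rn\ln^2(1/p)$. For every $p$, its entropy is $O(n\ln^2(2/p))$.*

Under $(*)$, the cell itself has entropy $(1+o(1))kL$. This remains true up to isomorphism, since forgetting the node order removes at most $\ln n!=o(k)$ nats. The fraction of information retained is therefore
$$(\kappa_r+o(1))\,\frac{nL}{k}\longrightarrow0. \tag{5.1}$$
The largest entropy over all densities is $\Theta(n\ln^2n)$.

**The horizon.**

**Theorem 5.2 (informal).** *Under $(*)$, up to a negligible number of exceptions, the visible pairs are exactly those of span at most $\kappa_rL$.*

The following calculation gives intuition for the constant. A long path leaving a typical node advances by at least about $1/e$ in span per edge. A path through a pair of span $x$, with $m$ further edges, thus covers span at least about $x+m/e$. At this span, the expected number of detours with the same word is about
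$$p\,\frac{\big((x+m/e)/r\big)^m}{m!}.$$
The maximum over $m$ is roughly $pe^{x/\kappa_r}$, which crosses $1$ at $x=\kappa_rL$.

BANANAS generates candidates by changing one operation or one edge. By Theorem 5.2, toggling a uniformly random pair of a sampled cell changes the encoding with probability (5.1). Almost all such edge mutants therefore receive exactly the prediction of their parent.

**Truncation.**

**Theorem 5.3 (informal).** *Under $(*)$, truncation at length $\alpha np$ keeps almost none of the entropy if $\alpha<e/r$, and almost all of it if $\alpha>e/r$.*

The expected number of paths with $m$ inner nodes is proportional to $\binom{n-2}{m}p^m$. This is a binomial distribution concentrated near $np$, so the path-counting ratio of [2] jumps from $0$ to $1$ at $\alpha=1$. The two measures disagree in both directions:

- For $r=2$ and $1<\alpha<e/2$, the ratio tends to $1$, but almost all the information is lost.
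- For $r\ge3$ and $e/r<\alpha<1$, the ratio tends to $0$, but almost all the information is kept.

Below the threshold, all but a few retained coordinates equal $1$ for almost every cell, so they distinguish almost nothing.

## 6 Conclusion and Future Work

We computed the entropy of the path encoding of a random cell and identified the connections that it forgets. The results are asymptotic and give no numerical prediction for small benchmarks such as NASBench-101. They also measure information about the architecture, which need not all be relevant to its accuracy. Two open problems are to find the leading constant when $k=\Theta(n\ln n)$, and to analyze the distribution of cells produced by repeated mutation and selection.

## A Path Encoding Theory

### A.1 Formal statements and conventions

**Theorem 5.1 (formal).**

*(a) Under $(*)$, $H(\Pi(G_{n,k,r}))=(\kappa+o(1))nL^2$.*

*(b) There is a constant $C_r$ such that $H(\Pi(G_{n,k,r}))\le C_rn\ln^2(2/p)$ for all $n$ and $k$.*

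**Theorem 5.2 (formal).** *Assume $(*)$. Let $\mathcal V$ be the set of visible pairs of $G_{n,k,r}$. Let $\mathcal S$ be the set of pairs $u<v$ of span at most $\kappa L$, so that $|\mathcal S|=(\kappa+o(1))nL/p$. Then*
$$\mathbb E\,|\mathcal V\mathbin\triangle\mathcal S|=o(nL/p).$$
*Moreover, for each $\varepsilon>0$ there is $C$ such that, with probability $1-o(1)$, adding all edges of span at least $C\ln n$ at once creates no new word of length at least $\varepsilon L$.*

**Theorem 5.3 (formal).** *Assume $(*)$ and fix $\alpha>0$. The entropy of $\Pi_{\le\alpha np}(G_{n,k,r})$ is at most $p^{-o(1)}$ if $\alpha<e/r$, and equals $(\kappa+o(1))nL^2$ if $\alpha>e/r$.*

Until Section A.6 we work with the unconditioned graph $G$. Implicit constants, and the meaning of "small $p$", depend only on $r$ and on parameters declared fixed. Under $(*)$ we eventually have $L\le\ln n$, so $np/L\to\infty$.

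We use two standard inequalities.

- **Chernoff.** A binomial variable with mean $\nu$ is at most $(1-\delta)\nu$ with probability at most $e^{-\delta^2\nu/2}$.
- **Harris** [12]. For independent bits, conditioning on a decreasing event does not increase the probability of an increasing event.

A pair $ab$ is *$m$-universal* if every word of length $m$ is the word of a path from $a$ to $b$. This gives a *replacement rule*. Let $P$ be a path from $1$ to $n$ in $G+uv$. Suppose that a subpath of $P$ contains the edge $uv$, has $m$ inner nodes, and has endpoints that are $m$-universal in $G$. Replacing that subpath shows that the word of $P$ lies in $\Pi(G)$.

A pair $uv$ is *central* if $p(u-1)$ and $p(n-v)$ are both at least $\sqrt{npL}$. Under $(*)$ this quantity is much larger than $L$ and much smaller than $np$. Only $o(nL/p)$ pairs of span $O(L)$ fail to be central.

### A.2 Entropy and single edges

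Order the pairs by increasing span, breaking ties in a fixed way. Let $X_{uv}$ indicate the edge $uv$. Let $F_{uv}$ consist of all labels and all earlier edge indicators. Write $h$ for the binary entropy function.

**Lemma A.1.** *Let $Z$ be a function of $G$.*

*(a) $H(Z)\le n\ln r+h(p)\sum_{uv}\Pr\big(Z(G+uv)\ne Z(G-uv)\big)$.*

*(b) Let $0<\varepsilon<1$. Suppose that each of $N$ pairs $uv$ has an event $Y_{uv}$, determined by $(Z,F_{uv})$, such that*
$$\Pr(Y_{uv}\mid X_{uv}=1)\ge1-\varepsilon,\qquad\Pr(Y_{uv})\le p^{1-\varepsilon}.$$
*Then $H(Z)\ge Np\big((1-\varepsilon)^2L-\ln2\big)$.*

**Proof.** Since $X_{uv}$ is independent of $F_{uv}$, the chain rule for mutual information gives
$$H(Z)=I(Z;\text{labels})+\sum_{uv}I(X_{uv};Z,F_{uv}).$$

For (a), enlarge $F_{uv}$ to include all edge indicators other than $X_{uv}$. This can only increase the summand, which becomes $h(p)\Pr(Z(G+uv)\ne Z(G-uv))$.

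For (b), data processing bounds the summand below by $I(X_{uv};\mathbf 1_{Y_{uv}})$. Put $s=\Pr(Y_{uv}\mid X_{uv}=1)$ and $t=\Pr(Y_{uv})$. Keeping only the contribution of $X_{uv}=1$ gives
$$I(X_{uv};\mathbf 1_{Y_{uv}})\ge p\,\mathrm{KL}\big(\mathrm{Ber}(s)\,\|\,\mathrm{Ber}(t)\big)\ge p\big(s\ln(1/t)-\ln2\big).\qquad\square$$

### A.3 Paths with prescribed words

Let a set $S$ of nodes precede an interval $J$. A node $y$ is *reached from $S$ by $w_1\cdots w_m$ in $J$* if there is a path $a,y_1,\dots,y_m=y$ with $a\in S$, $y_i\in J$ and $\ell(y_i)=w_i$.

Condition on the labeled graph before $J$, and let $S$ be determined by it. The number of nodes of $J$ with a given label and an in-neighbor in $S$ has distribution
$$\mathrm{Bin}\Big(|J|,\ \frac{1-(1-p)^{|S|}}{r}\Big). \tag{A.1}$$

**Lemma A.2.** *Fix $z>0$ and an integer $d\ge1$, and put $\lambda=\frac12(zd/r)^d/d!$. There is $c\in(0,1)$ such that the following holds for small $p$. Let $0<N\le c/p$ and $|S|\ge N$. Let $J$ be an interval of $\lfloor zd/p\rfloor$ nodes after $S$, and let $w$ have length $d$. With probability at least $1-e^{-cN}/c$, at least $\lambda N$ nodes are reached from $S$ by $w$ in $J$.*

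*If labels are ignored, the same holds with $r$ replaced by $1$.*

**Proof.** Choose $q$ large and $\delta>0$ small so that $\beta=(1-\delta)zd/(qr)$ satisfies $\binom qd\beta^d\ge\lambda$. Take $q$ consecutive pieces of $J$, each with $\lfloor zd/(qp)\rfloor$ nodes. Let $N_t(j)$ count the nodes in the first $j$ pieces reached by $w_1\cdots w_t$, with $N_0(j)=|S|$.

We show by induction on $j$ that $N_t(j)\ge\binom jt\beta^tN$ for all $t\le d$, outside events of small probability. This is trivial for $j=0$. Suppose it holds for $j-1$, and let $1\le t\le\min(j,d)$. Put
$$N'=\binom{j-1}{t-1}\beta^{t-1}N=\Theta(N).$$
For small $c$ and $p$, (A.1) shows that $N_t(j)-N_t(j-1)$ dominates a binomial variable with mean at least $(1-\delta/2)zdN'/(qr)$. It is therefore at least $\beta N'$, except with probability $e^{-\Omega(N)}$. Pascal's rule completes the step.

A union bound over the at most $qd$ pairs $(j,t)$ proves the lemma, after decreasing $c$. The proof without labels is identical. $\square$

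Call a pair of positive numbers $(z,\mu)$ *feasible* if $\mu\ln(ez/r)>1$.

**Lemma A.3.** *Fix a feasible $(z,\mu)$ and $\mu'\ge\mu$. There is $c>0$ such that the following holds for small $p$ and all integers $1\le K\le L$. Let $w$ have length $m\in[\mu L,\mu'L]$, and let $J$ be an interval of at least $zm/p$ nodes. Let $A$ and $B$ be sets of $K$ nodes before and after $J$, respectively. With probability at least $1-e^{-cKL}$, at least $K$ nodes are reached from $A$ by $w$ in $J$ and have an edge to $B$.*

This event depends only on the labels in $J$ and on the edges inside $J$, from $A$ to $J$, and from $J$ to $B$.

**Proof.** Choose $z'<z$ with $(z',\mu)$ feasible. Apply Lemma A.2 with $z'$. By Stirling's formula, $\lambda^{1/d}\to ez'/r$ as $d\to\infty$, so we can fix $d$ with $\mu\ln\lambda>d$. Let $c_1$ be the constant from that lemma.

Write $m=j+qd+1$ with $1\le j\le d$, and put $\eta=(z-z')\mu/(d+1)$. Then $J$ has room for the following, in order:

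- $j$ short intervals of $\lfloor\eta L/p\rfloor$ nodes;
- $q$ blocks of $\lfloor z'd/p\rfloor$ nodes;
- one more short interval.

We read one letter in each short interval and $d$ letters in each block.

Put $N_0=\eta KL/(8r)$, so that $K\le N_0\le c_1/p$ for small $p$. From at least $K$ nodes, the binomial variable (A.1) for a short interval has mean at least $2N_0$. Thus each of the first $j$ intervals contains at least $N_0$ reached nodes, except with probability $e^{-\Omega(KL)}$.

By Lemma A.2, block $i$ then contains at least $\min(\lambda^iN_0,c_1/p)$ reached nodes. The total failure probability over the blocks is $O(L)e^{-c_1N_0}$. Our choice of $d$ gives $\lambda^q\ge1/p$, so the last block contains at least $c_1/p$ reached nodes.

Consider a node of the last interval. With probability at least $(1-e^{-c_1})pK/(2r)$, it has the required label, an in-neighbor among those nodes, and an edge to $B$. These events are independent, and their expected number is $\Omega(KL)$. Chernoff's inequality finishes the proof. $\square$

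**Lemma A.4.** *Fix $0<\mu\le\mu'$. There are $C_0,c>0$ such that the following holds for small $p$, every node $u$ and every $x\ge C_0L$. With probability at least $1-e^{-cx}$, every pair $ab$ with $a\le u\le b$ and $|ab|\ge x$ is $m$-universal for all $m\in[\mu L,\mu'L]$.*

**Proof.** Choose $z$ with $(z,\mu)$ feasible. For large $C_0$, there are $\Omega(|ab|/L)$ disjoint intervals of $\lceil z\mu'L/p\rceil$ nodes between $a$ and $b$. Apply Lemma A.3 to each, with $A=\{a\}$ and $B=\{b\}$. These trials are independent, so a given word is missing with probability at most $e^{-c'|ab|}$, where $c'>0$ does not depend on $C_0$.

There are at most $2r^{\mu'L}$ words, and at most $j+1$ relevant pairs with $b-a=j$. The total failure probability is at most
$$2r^{\mu'L}\sum_{j\ge x/p}(j+1)e^{-c'pj}=O\big(r^{\mu'L}p^{-2}e^{-c'x/2}\big).$$
This is at most $e^{-c'x/4}$ when $C_0$ is large. $\square$

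**Lemma A.5.** *Assume $(*)$, and fix $0<\alpha<e/r$ and $\varepsilon>0$. With probability $1-e^{-\Omega(np)}$, $\Pi(G)$ contains every word with length in $[\varepsilon L,\alpha np]$.*

**Proof.** Choose $z\in(r/e,1/\alpha)$ and then $\mu\ge\varepsilon$ with $(z,\mu)$ feasible. Put $m=\lceil\mu L\rceil$, $K=\lfloor L\rfloor$ and $\eta=(1-z\alpha)/4$. Lemma A.4, with $x=p(n-1)$, handles the lengths in $[\varepsilon L,m+2]$.

Except with probability $e^{-\Omega(np)}$, node $1$ has $K$ out-neighbors of each label among the first $\eta n$ nodes, and node $n$ has $K$ in-neighbors of each label among the last $\eta n$ nodes. Condition on these labels and edges.

Fix a longer word. Let $A$ consist of $K$ of these out-neighbors carrying its first letter. Let $B$ consist of $K$ of these in-neighbors carrying its last letter. Cut the remaining letters into pieces with lengths in $[m,2m)$.

We sweep the middle nodes from left to right. To attempt a piece of length $m'$, apply Lemma A.3 to the next $\lceil zm'/p\rceil$ nodes. On success, replace $A$ by $K$ of the nodes found and move to the next piece. On failure, retry the piece with the same $A$. If the last piece succeeds, the word belongs to $\Pi(G)$.

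Each attempt uses fresh random variables and fails with conditional probability at most $e^{-cKL}$. Successful attempts use at most $(1-4\eta+o(1))n$ nodes in total, and each attempt uses $\Theta(L/p)$ nodes. We run out of room only if $\Omega(np/L)$ of the $O(np/L)$ attempts fail. This has probability at most $2^{O(np/L)}e^{-\Omega(Knp)}$. Since $K\to\infty$, we can sum over the at most $2r^{\alpha np}$ words. $\square$

### A.4 Pairs beyond the horizon

Say that $uv$ is *pivotal for $w$* if $w\in\Pi(G+uv)\setminus\Pi(G-uv)$. Put $m_0=\lceil L/(2\ln r)\rceil$. Let $\varphi_{uv}$ be the probability that $uv$ is pivotal for some word of length at least $m_0$.

**Lemma A.6.**

*(a) The expected number of pairs pivotal for a given word of length $m$ is at most $(m+1)/p$. For small $p$, the sum over all words shorter than $m_0$ is $O(Lp^{-3/2})$.*

*(b) There are $C_0,c>0$ such that $\varphi_{uv}\le2e^{-c|uv|}$ whenever $p$ is small and $|uv|\ge C_0L$.*

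*(c) Assume $(*)$ and fix $\varepsilon>0$. Then $\varphi_{uv}=o(1)$, uniformly over central pairs with $|uv|\ge(\kappa+\varepsilon)L$.*

**Proof.** (a) A present edge that is pivotal for $w$ lies on every path from $1$ to $n$ with word $w$. There are therefore at most $m+1$ such edges. Pivotality of $uv$ is independent of $X_{uv}$, which gives the first claim. The second follows because fewer than $r^{m_0}\le rp^{-1/2}$ words are shorter than $m_0$.

For the remaining parts, note that $(1-p)\varphi_{uv}$ is the probability that $\Pi(G+uv)\setminus\Pi(G)$ contains a word of length at least $m_0$.

(b) A path through $uv$ with at least $m_0$ inner nodes has a subpath through $uv$ with exactly $m_0$ inner nodes. Apply Lemma A.4 with $x=|uv|$, followed by the replacement rule.

(c) Put
$$\mu=\frac{\kappa+\varepsilon/2}{\kappa-1/e}>1,\qquad\mu'=\mu+1,\qquad\gamma=\frac{\varepsilon}{16},\qquad s=\lfloor\gamma L/p\rfloor.$$
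The definition of $\kappa$ gives $\ln(e\kappa/r)=(\kappa-1/e)/\kappa$, so $(\kappa,\mu)$ is feasible.

Let $C$ be the span constant of Lemma A.4 for lengths in $[L/(2\ln r),\mu'L]$. Let $W$ be the set of $O(L/p)$ nodes within span $CL$ of $u$. Let $K$ and $R$ be large integer constants, chosen below. Call a node *out-rich* if it has $K$ out-neighbors of each label among the next $s$ nodes. Define *in-rich* symmetrically.

We claim that each of the following events has probability $1-o(1)$.

1. Every pair $ab$ with $a\le u\le b$ and $|ab|\ge CL$ is $m$-universal for all $m\in[m_0,\mu'L]$.
2. Every path with $i\le\mu'L$ edges that ends at $u$ or starts at $v$ covers span at least $i/e-\gamma L$.
3. If $a\in W$ is out-rich, $b\in W$ is in-rich, $m\in[\mu L,\mu'L]$ and $|ab|\ge\kappa m+3\gamma L$, then $ab$ is $m$-universal.
4. Every path with $R$ nodes in $W$ contains an out-rich node and an in-rich node.

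Event 1 is Lemma A.4.

For event 2, the expected number of $i$-edge paths ending at $u$ and covering span at most $y$ is at most $y^i/i!\le e^{ey-i}$. Take $y=i/e-\gamma L$ when this is positive, and sum over $i$. The result is $O(Lp^{e\gamma})$. The same applies at $v$.

For event 3, fix $a$, $b$ and a word of length $m$, and expose the labels and edges that determine richness. Let $A$ be $K$ of the out-neighbors of $a$ with the first letter, and let $B$ be $K$ of the in-neighbors of $b$ with the last letter. At least $\kappa m/p$ nodes lie between the two exposed windows. Apply Lemma A.3 to the remaining $m-2$ letters, with $z=\kappa$ and a slightly smaller $\mu$. It fails with probability at most $e^{-cKL}$, where $c$ is independent of $K$. There are $O(L^2p^{-2}r^{\mu'L})$ choices of $a$, $b$ and the word, so a large $K$ suffices.

For event 4, first expose the labels. With probability $1-o(1)$, each relevant window contains at least $s/(2r)$ nodes of every label. Given this, condition on the presence of a fixed $R$-node path. Its nodes have disjoint sets of possible out-edges. They therefore fail to be out-rich independently, each with probability at most $p^{c'}$ for some $c'>0$. The expected number of paths with no out-rich node is at most
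$$|W|^Rp^{R-1}p^{c'R}=O(L^R)\,p^{c'R-1}.$$
This is $o(1)$ for $R>1/c'$. In-richness is symmetric.

Now assume all four events. Let $P$ be a path from $1$ to $n$ through $uv$ with at least $m_0$ inner nodes. Let $P(i,j)$ be its subpath from $i$ edges before $u$ to $j$ edges after $v$. This subpath has $i+j$ inner nodes. We find one to which the replacement rule applies.

Suppose that $P$ has only $i\le\mu L$ edges before $u$. Then $P(i,\max(0,m_0-i))$ starts at node $1$, so it has span at least $CL$ by centrality. Event 1 applies. The case of at most $\mu L$ edges after $v$ is symmetric.

Otherwise, put $t=\lceil\mu L/2\rceil$. If $P(t+R,t+R)$ has span at least $CL$, event 1 again applies. If not, this subpath lies in $W$. Event 4 then gives $i,j\in[t,t+R]$ such that $P(i,j)$ starts at an out-rich node $a$ and ends at an in-rich node $b$. Its number of inner nodes is $m=i+j=\mu L+O(1)$, with $m\ge\mu L$. By event 2 and the definition of $\mu$,
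$$|ab|\ge(\kappa+\varepsilon)L+m/e-2\gamma L=\kappa m+6\gamma L-O(1).$$
So event 3 applies. In every case the word of $P$ lies in $\Pi(G)$. $\square$

### A.5 Pairs within the horizon

Visibility alone gives no lower bound on entropy. To apply Lemma A.1(b), we need a test for each edge that does not use the later edges. We allow the tests a small amount of side information.

Fix an operation $o$, and write $o^t$ for the word consisting of $t$ copies of it. Let $D(y)$ be the largest $t$ such that some node is reached from $\{1\}$ by $o^t$ in $[2,y]$, or $0$ if there is none. Define $D'(y)$ symmetrically from node $n$, using $[y,n-1]$.

We have $D(1)=0$ and $D(y+1)-D(y)\in\{0,1\}$, and similarly for $D'$. Hence the two functions together satisfy
$$H(D,D')\le2n\ln2. \tag{A.2}$$

**Lemma A.7.** *Assume $(*)$. Fix $\varepsilon\in(0,1/2)$ and $\alpha>e/r$, and let $Z=(\Pi_{\le\alpha np}(G),D,D')$. The following hold uniformly over central pairs with $\varepsilon L\le|uv|\le(\kappa-\varepsilon)L$.*

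*(a) The pair $uv$ is visible with probability $1-o(1)$.*

*(b) There is an event $Y$, determined by $(Z,F_{uv})$, with $\Pr(Y\mid X_{uv}=1)=1-o(1)$ and $\Pr(Y)\le p^{1-\varepsilon}$.*

**Proof.** Choose $\theta\in(1/\kappa,1)$ with $\theta(\kappa-\varepsilon)<1$. Since $1<1/\theta<\kappa$, we have $e^{\theta/e}<r\theta$. We can thus choose $z>1/e$ and $\delta\in(0,\varepsilon/3)$ with
$$\sigma:=\frac{e^{\theta z}}{r\theta}<1,\qquad\theta(\kappa-\varepsilon)+2\delta<1.$$

Put $m_1=\lceil L\rceil$. Choose $C$ so that Lemma A.4, for length $m_1$ and $x=CL$, has failure probability at most $p^2$. Put $C'=\kappa+2\delta+2C$. Finally, choose $M$ with $M\ln(1/\sigma)\ge C'+3$, and let $T=\lceil ML\rceil$.

**Step 1: a tightly packed path.** Call a sequence
$$x_{-T}<\dots<x_0=u<x_1=v<\dots<x_{T+1}$$
*admissible* if its consecutive pairs other than $uv$ have span at most $\delta L$, and
$$|x_{-i}u|\le zi+\delta L,\qquad|vx_{1+i}|\le zi+\delta L\qquad(0\le i\le T).$$
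The *spine* is the lexicographically first admissible sequence whose consecutive pairs other than $uv$ are all edges. We call these the spine edges. Since $\delta L<|uv|$, the spine is determined by $F_{uv}$. It is independent of the labels.

A spine exists with probability $1-o(1)$. To see this, fix $d$ with $\frac12(zd)^d/d!\ge1$, which is possible because $ez>1$. With probability $1-o(1)$, $u$ has at least $N=\delta L/4$ in-neighbors among the $\lfloor\delta L/(2p)\rfloor$ nodes before it. Apply Lemma A.2, without labels and with the order reversed, to the preceding $\lceil T/d\rceil$ blocks of $\lfloor zd/p\rfloor$ nodes. Each block contains at least $N$ reached nodes, except with total probability $O(L)e^{-\Omega(L)}$.

Tracing a path from the last block gives $|x_{-i}u|\le\delta L/2+z(i+d)$, and each edge has span at most $\delta L/2+2zd$. These bounds imply the required ones for large $L$. The construction after $v$ is symmetric.

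**Step 2: the test word.** Put $\Delta=\lceil(zT+(\delta+C)L)/p\rceil$, $u^-=u-\Delta$ and $v^+=v+\Delta$. By centrality, these are nodes of $G$. When the spine exists, define
$$w=o^{D(u^-)+m_1}\ \ell(x_{-T})\cdots\ell(x_{T+1})\ o^{D'(v^+)+m_1}.$$
We claim that, with probability $1-o(1)$,
$$w\in\Pi_{\le\alpha np}(G+uv). \tag{A.3}$$

Apply Lemma A.4 at each of the $O(L/p)$ nodes of $[u^-,v^+]$. All these applications succeed with probability $1-o(1)$. A path attaining $D(u^-)$ ends at a node $a\le u^-$, where $a=1$ if $D(u^-)=0$. Since $|ax_{-T}|\ge CL$, we can continue to $x_{-T}$ along a path with word $o^{m_1}$. The same works on the right, so $w\in\Pi(G+uv)$.

For the length, a first moment bound gives
$$\Pr(D(y)\ge t)\le\frac{(py/r)^t}{t!}\le e^{epy/r-t}.$$
Thus $D(u^-)\le epu^-/r+L+1$ except with probability $p$, and similarly on the right. The length of $w$ is then at most $(e/r)np+O(L)\le\alpha np$. This proves (A.3).

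**Step 3: detours.** Suppose that $w\in\Pi(G-uv)$. The nodes reading the middle part of $w$ form a path $y_{-T},\dots,y_{T+1}$ in $G-uv$ with $\ell(y_t)=\ell(x_t)$. By the maximality of $D$ and $D'$, this path lies strictly between $u^-$ and $v^+$.

Since the path avoids the edge $uv$, we have $(y_0,y_1)\ne(x_0,x_1)$. Take a maximal index interval $[i,j]$ that meets $\{0,1\}$ and on which $y_t\ne x_t$. Put $m=j-i+1$, and use the convention $x_{-T-1}=u^-$ and $x_{T+2}=v^+$. We obtain one of the following.

- A *closed detour*: $-T<i$ and $j<T+1$, and $x_{i-1},y_i,\dots,y_j,x_{j+1}$ is a path in $G-uv$. Here $|x_{i-1}x_{j+1}|\le|uv|+zm+2\delta L$.
- An *open detour*: $i=-T$ or $j=T+1$, and $y_i,\dots,y_j$ is a path in $G-uv$ strictly between $x_{i-1}$ and $x_{j+1}$. Here $m>T$ and $|x_{i-1}x_{j+1}|\le zm+C'L$.

We use these names for all such paths, for any interval $[i,j]$ meeting $\{0,1\}$. We always require that $y_t\ne x_t$ and $\ell(y_t)=\ell(x_t)$ for $i\le t\le j$.

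**Step 4: counting detours.** Condition on the value of the spine. For a fixed candidate detour, the $m$ label equalities have probability exactly $r^{-m}$. Indeed, $\max(x_t,y_t)$ strictly increases with $t$, so each equality involves a new node.

Once the spine edges are known to be present, the rest of the conditioning says that no earlier admissible sequence is present. This is a decreasing event. By Harris's inequality, a given path is present in $G-uv$ with conditional probability at most the product of $P_{ab}$ over its edges. Here $P_{ab}=1$ for spine edges, $P_{uv}=0$, and $P_{ab}=p$ otherwise.

Let $Q$ be the strictly upper triangular matrix with $Q_{ab}=P_{ab}e^{-\theta|ab|}$. Let $g(a)=1/(1-\theta)$ on spine nodes and $g(a)=1$ elsewhere, and put
$$\rho=\frac1\theta+\frac{p(2T+2)}{1-\theta}.$$
We have $\sum_{t\ge1}pe^{-\theta pt}\le1/\theta$, and each node has at most one outgoing spine edge. Therefore
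$$(Qg)(a)\le\rho+\frac{\mathbf 1[a\text{ is on the spine}]}{1-\theta}\le\rho\,g(a),$$
where the last step uses $\rho\theta\ge1$. Since $pT^2\to0$, every row sum of $Q^t$ is $O(\theta^{-t})$ for $t\le2T+2$. By symmetry, the same holds for column sums.

A closed detour has $m+1$ edges. One of them goes from a node at most $u$ to a node greater than $u$. It is not a spine edge, so its $Q$-weight is at most $p$. Split the detour at this edge, and use a row sum before it and a column sum after it. For a given $[i,j]$, the total $Q$-weight is $O((m+1)p\,\theta^{-m})$.

To bound the expected number of detours, multiply by $r^{-m}e^{\theta(|uv|+zm+2\delta L)}$. At most $m+1$ index intervals have size $m$, so
$$\mathbb E[\#\text{closed detours}]=O\big(p^{1-2\delta}e^{\theta|uv|}\big)\sum_{m\ge1}(m+1)^2\sigma^m=o(1). \tag{A.4}$$

Next consider closed detours that contain an edge of span at least $|uv|$. Such an edge is not a spine edge, and its $Q$-weight is at most $pe^{-\theta|uv|}$. Splitting at this edge instead gives
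$$\mathbb E[\#\text{closed detours with an edge of span}\ge|uv|]=O(p^{1-2\delta}). \tag{A.5}$$

An open detour has $O(L)$ possible index intervals and $O(L/p)$ possible first nodes. The row sum bound and our choice of $M$ give
$$\mathbb E[\#\text{open detours}]=O(L^2/p)\,e^{C'L}\sigma^T\le p. \tag{A.6}$$

**Step 5: conclusion.** Let $\mathcal E$ be the event that the spine exists, (A.3) holds, and there is no detour. It does not depend on $X_{uv}$. By Steps 1 and 2, (A.4) and (A.6), it has probability $1-o(1)$. On $\mathcal E$, the pair $uv$ is pivotal for $w$ by Step 3. This proves (a).

Let $Y$ be the event that the following three conditions hold:

- the spine exists;
- no closed detour consists entirely of edges that precede $uv$ in our order;
- $w\in\Pi_{\le\alpha np}(G)$.

This event is determined by $(Z,F_{uv})$. It holds whenever $\mathcal E$ holds and $X_{uv}=1$, so $\Pr(Y\mid X_{uv}=1)=1-o(1)$.

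If $Y$ holds and $X_{uv}=0$, then Step 3 produces a detour. It is either open, or closed with an edge of span at least $|uv|$. By (A.5) and (A.6),
$$\Pr(Y)\le p+p+O(p^{1-2\delta})\le p^{1-\varepsilon}.\qquad\square$$

### A.6 Proofs of the theorems

We first account for the conditioning in Definition 4.1. Let $\pi$ be the probability that $G$ has a path from $1$ to $n$. Under $(*)$, Lemma A.4 gives $\pi=1-e^{-\Omega(np)}$.

Let $U$ be the full or a truncated encoding. It is empty when there is no such path. Conditioning on whether a path exists therefore gives
$$H(U(G))-\ln2\le\pi\,H(U(G_{n,k,r}))\le H(U(G)). \tag{A.7}$$
The conditioning also multiplies any nonnegative expectation by at most $1/\pi$. It thus suffices to prove the statements under $(*)$ for $G$.

**Proof of Theorem 5.2.** Fix $\varepsilon\in(0,1/2)$, and take $C_0>\kappa+1$ as in Lemma A.6(b). We bound the contributions to $\mathbb E|\mathcal V\mathbin\triangle\mathcal S|$.

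- Pairs pivotal for words shorter than $m_0$ contribute $O(Lp^{-3/2})=o(nL/p)$, by Lemma A.6(a) and $n\ge1/p$.
- Other pairs of span at least $C_0L$ contribute at most $2n\sum_{j\ge1}e^{-cpj}=O(n/p)$, by Lemma A.6(b).
- Non-central pairs of span less than $C_0L$ number $o(nL/p)$.
- Pairs with span within $\varepsilon L$ of $0$ or of $\kappa L$ number at most $(3\varepsilon+o(1))nL/p$.
- Each of the remaining $O(nL/p)$ pairs contributes $o(1)$ uniformly, by Lemmas A.6(c) and A.7(a).

Letting $\varepsilon\to0$ proves the first claim.

For the second, apply Lemma A.4 at every node with $x=C\ln n$. For large $C$, with probability $1-o(1)$, every pair of span at least $C\ln n$ is $\lceil\varepsilon L\rceil$-universal. Add the long edges one at a time. Universality persists, so by the replacement rule no addition creates a word of length at least $\varepsilon L$. $\square$

**Proof of Theorems 5.1(a) and 5.3.** We have just shown that $G$ has $(\kappa+o(1))nL/p$ visible pairs in expectation. Since $h(p)=(1+o(1))pL$, Lemma A.1(a) gives
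$$H(\Pi(G))\le(\kappa+o(1))nL^2.$$

Let $\alpha>e/r$. Lemma A.7 applies to $(\kappa-2\varepsilon+o(1))nL/p$ pairs. By Lemma A.1(b) and (A.2),
$$H(\Pi_{\le\alpha np}(G))\ge H(Z)-2n\ln2\ge\big((\kappa-2\varepsilon)(1-\varepsilon)^2-o(1)\big)nL^2.$$
The truncated encoding is a function of the full one. Letting $\varepsilon\to0$ shows that both have entropy $(\kappa+o(1))nL^2$.

Now let $\alpha<e/r$. On the event of Lemma A.5, the truncated encoding is determined by its $O(r^{\varepsilon L})$ coordinates for words shorter than $\varepsilon L$. Conditional on the complementary event, its entropy is $O(n^2)$. Since $np/\ln n\to\infty$,
$$H(\Pi_{\le\alpha np}(G))\le\ln2+O(r^{\varepsilon L})+O(n^2)e^{-\Omega(np)}=O(p^{-\varepsilon\ln r}).$$
This holds for every $\varepsilon>0$. $\square$

**Proof of Theorem 5.1(b).** Fix a small constant $p_0$ and a large constant $C_0$. There are three cases.

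*Case 1: $p\le p_0$ and $p(n-1)\ge C_0L$.* Then $n\ge1/p$, and $\pi\ge1/2$ by Lemma A.4. By Lemma A.6(a) and (b), the expected number of visible pairs is at most
$$C_0nL/p+O(n/p)+O(Lp^{-3/2})=O(nL/p).$$
Lemma A.1(a) and (A.7) give entropy $O(nL^2)$.

*Case 2: $p\le p_0$ and $p(n-1)<C_0L$.* Then $k=O(nL)$. Condition on the lexicographically first path from $1$ to $n$. By Harris's inequality, every other edge has conditional probability at most $p$. So $G_{n,k,r}$ has at most $k+n$ edges in expectation. Its entropy is at most its cross-entropy with the law of $G$, which is at most
$$n\ln r+(k+n)L+\binom n2\ln\frac1{1-p}=O(nL^2).$$
This also bounds the entropy of its encoding.

*Case 3: $p>p_0$.* Then $\pi\ge p>p_0$. For a pair $ab$, consider the candidate paths
$$a,\ a+2i-1,\ a+2i,\ b\qquad\big(1\le i\le\lfloor(b-a-1)/2\rfloor\big).$$
They have disjoint edges and disjoint inner nodes, and at most one of them uses a given pair $uv$. Each of the others independently realizes a given two-letter word with probability $p^3/r^2$. Hence $ab$ fails to be $2$-universal in $G-uv$ with probability $O(e^{-c(b-a)})$, for a constant $c>0$.

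Sum over $a\le u$ and $b\ge v$, and apply the replacement rule to $G-uv$. This shows that $uv$ is pivotal for a word of length at least $2$ with probability $O(e^{-c(v-u)})$. Shorter words contribute $O(1)$ pivotal pairs in expectation, by Lemma A.6(a). There are therefore $O(n)$ visible pairs in expectation, and Lemma A.1(a) and (A.7) give entropy $O(n)$. $\square$
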